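\documentclass[10pt]{article}

\usepackage[left=3.2cm,right=3.2cm,top=3.2cm,bottom=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{How much can marginal survival add to the partial likelihood?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The marginal survival function is sometimes known before a proportional hazards regression is carried out. Using it to reweight the partial likelihood score brings no gain in efficiency. We determine the largest gain that any regular estimator can draw from it, for bounded time-fixed covariates of unknown distribution and for censoring independent of the failure time and the covariates. Some linear combination of the coefficients gains whenever they are not all zero. Suppose that hazard ratios are at most $\theta$ and that a subject is exempt from censoring with probability at least $\pi$. The supremum, over all dimensions and all covariate and censoring distributions, of the factor by which the asymptotic variance of the partial likelihood estimator can be divided is
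\[
\Big\{1+O\Big(\frac1{\log\theta}\Big)\Big\}\,\max_{x>0}\frac{x^2}{(1-e^{-x})(\pi+2e^x/\theta)}
\]
as $\theta\to\infty$, uniformly in $0\le\pi\le1$. Without censoring, the standard error can thus be divided by as much as $\log\theta-\log\log\theta+O(1)$, and by no more. With no limit on the amount of censoring, the largest factor for the variance is asymptotic to $0.3238\ldots\times\theta$. The lower bounds come from two-sample problems with a very rare low-risk group.
\end{abstract}

\section{Introduction}

Soon after \citet{cox1972} proposed leaving the baseline hazard unspecified, statisticians began to ask what this freedom costs. \citet{kalbfleisch1974}, \citet{efron1977} and \citet{oakes1977} compared the partial likelihood with parametric likelihoods and found that the loss is small for moderate effects; see \citet{jullum-hjort2019} for a recent account. \citet{begun1983} showed that the partial likelihood estimator $\hat\beta_{PL}$ is efficient in the model
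\begin{equation}\label{model}
P(T>t\mid Z)=\exp\{-\Lambda_0(t)\,e^{\beta^\top Z}\}
\end{equation}
when nothing is known about $\Lambda_0$.

A registry will rarely tell us $\Lambda_0$, but it may well tell us the marginal survival function $S(t)=P(T>t)$. \citet{duroux2016} studied what can be done with this information. They use $S$ to weight the terms of the partial likelihood score, as \citet{xu-oquigley2000} had done with the Kaplan--Meier estimator, and so estimate an average effect when hazards are not proportional. When \eqref{model} holds, they conclude that knowing $S$ does not improve efficiency. This is true of their estimator, and of every time-weighted score estimator in the class of \citet{lin1991}.

The question considered here is how far one can go with an arbitrary estimator. We find that the conclusion does not extend: the partial likelihood is fully efficient only at $\beta=0$, and no constant bounds the gain. The gain is nevertheless bounded in terms of the largest hazard ratio $\theta$ between two subjects, whatever the number and the distribution of the covariates. Our main result gives its supremum for large $\theta$, with the exact leading constant and for every amount of censoring. Throughout, covariates are bounded and fixed in time and, except in one remark, censoring is independent of $(T,Z)$.

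The closest earlier work concerns auxiliary information. \citet{huang2016} improve on $\hat\beta_{PL}$ by using survival probabilities known within covariate subgroups. \citet{gao-chan2023} and \citet{hu2022} give efficiency bounds and efficient corrections for general finite-dimensional summaries, following \citet[Section 3.2]{bickel1993}. \citet{bickel1991} treat known marginal distributions in a nonparametric model. These results describe the gain at a given distribution, and Section \ref{sec:stat} is an application of their methods. We know of no earlier bound on the gain over all Cox models. The answer is quite different from that for the bivariate normal copula, where knowing both margins multiplies the information by less than two \citep{klaassen-wellner1997}.

In Section \ref{sec:info} we define the information added by $S$. Section \ref{sec:stat} shows that it gives the efficiency bound, and that a linear correction of the partial likelihood estimator comes arbitrarily close to this bound. The main theorem is stated in Section \ref{sec:eff}, where the upper bounds are proved. Finally, Section \ref{sec:two} solves the two-sample problem and obtains the matching lower bounds.

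\section{Information and conditional information given $S(t)$}\label{sec:info}

We observe $n$ independent copies of $(X,\Delta,Z)$, where $X=\min(T,C)$ and $\Delta=\ind(T\le C)$. We make the following assumptions.
{\itshape
\begin{enumerate}[(A)]
\item (Covariates) The vector $Z\in\R^d$ is bounded and has a nonsingular covariance matrix. Its distribution $G$ is unknown.
\item (Proportional hazards) Model \eqref{model} holds with $\beta=\beta_0$, and $\Lambda_0$ is an increasing bijection from $[0,\tau_0)$ onto $[0,\infty)$, for some $\tau_0\le\infty$.
\item (Censoring) The time $C\in[0,\infty]$ is independent of $(T,Z)$, and $P(C>0)>0$.
\end{enumerate}}
For $\theta\ge1$ and $0\le\pi\le1$, let $\mathcal P(\theta,\pi)$ be the class of such distributions, in all dimensions $d$, for which $P(C\ge\tau_0)\ge\pi$ and $e^{\beta_0^\top(z_1-z_2)}\le\theta$ for all $z_1,z_2$ in the support of $G$. Thus $\pi=1$ means no censoring, and $\pi=0$ puts no limit on it.

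A translation of $Z$ and a fixed increasing transformation of time leave the estimation problem unchanged. We may therefore suppose that, at the true distribution,
\[
\Lambda_0(t)=t,\qquad r=e^{\beta_0^\top Z}\in[1,\theta],\qquad K(t)=P(C\ge t)\ge\pi\quad(t\ge0).
\]
Then $S(t)=E(e^{-rt})$, the density of $T$ is $f(t)=E(re^{-rt})$, and $rT$ is a standard exponential variable independent of $Z$. We write $P_t$, $E_t$, $\Var_t$ and $\Cov_t$ for conditioning on $T=t$, so that
\begin{equation}\label{tilt}
E_t\phi(Z)=\frac{E\{\phi(Z)re^{-rt}\}}{f(t)},\qquad \frac{d}{dt}E_t\phi(Z)=-\Cov_t\{\phi(Z),r\}.
\end{equation}
In particular $\mu(t)=E_tr=-f'(t)/f(t)$ is nonincreasing. The information in the partial likelihood is the positive definite matrix
\[
I=\int_0^\infty\Var_t(Z)K(t)f(t)\,dt .
\]
For a function $U(t,Z)$, define a seminorm by
\[
N(U)^2=\int_0^\infty\Cov_t\{U(t,Z),r\}^2K(t)f(t)\,dt.
\]
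For $u\in\R^d$ we always write $W=u^\top Z$. The information added by $S$ is the symmetric matrix $D$ given by
\begin{equation}\label{defD}
u^\top Du=\min\big\{Eb^2+N(tW-b/r)^2:\ b\in L^2(G),\ Eb=0\big\}.
\end{equation}
Since $N(b/r)^2\le\theta^2Eb^2$, this is a ridge regression problem with a bounded operator. Hence the minimum is attained, it is a quadratic form in $u$, and it equals the infimum over bounded $b$.

Formula \eqref{defD} has a simple meaning. If $\beta$ moves in the direction $u$ while $S$ stays fixed, then $G$ or $\Lambda_0$ must move too. The two terms measure how visible these two movements are in the data.

\section{Statistical properties of estimators that use $S(t)$}\label{sec:stat}

We recall two known results. The first is Lemma 25.25 together with Theorems 25.20 and 25.21 of \citet{vdv1998}.

\begin{property}\label{conv}
Consider paths along which $\beta=\beta_0+\varepsilon u$, differentiable in quadratic mean, with scores $\ell_{u,b}$ that are linear in $(u,b)$, where $b$ ranges over a linear space. Suppose that $\inf_bE\ell_{u,b}^2=u^\top\tilde Iu$ with $\tilde I$ nonsingular. Then the limit law of an estimator regular along these paths is the convolution of $\mathcal N(0,\tilde I^{-1})$ with another law. The local asymptotic minimax mean squared error of any estimator of $v^\top\beta$ is at least $v^\top\tilde I^{-1}v$.
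\end{property}

Let $M(t)=\Delta\ind(X\le t)-r\min(X,t)$ be the counting process martingale. For $0<\tau<\infty$ with $K(\tau)>0$, let $\hat\beta_\tau$ and $\hat\Lambda$ be the partial likelihood and Breslow estimators based on $[0,\tau]$, and define $I_\tau$ as $I$ with the integral stopped at $\tau$. The next result is due to \citet{andersen-gill1982}.

\begin{property}\label{AG}
Under (A)--(C), $\hat\beta_\tau$ and $\hat\Lambda(t)$, $t\le\tau$, are asymptotically linear with influence functions
\[
\zeta=I_\tau^{-1}\int_0^\tau(Z-E_sZ)\,dM(s)\qquad\text{and}\qquad \int_0^t\frac{dM}{Kf}-\zeta^\top\int_0^tE_sZ\,ds .
\]
\end{property}

The fitted model implies the marginal curve $\hat S(t)=n^{-1}\sum_i\exp\{-\hat\Lambda(t)e^{\hat\beta_\tau^\top Z_i}\}$, which can be compared with the known one. Given a grid $0<t_1<\dots<t_k=\tau$, put
\[
\check\beta=\hat\beta_\tau-\hat B\,\{\hat S(t_j)-S(t_j)\}_{j\le k},
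\]
where $\hat B$ estimates consistently the matrix of the asymptotic regression of $\hat\beta_\tau$ on $\{\hat S(t_j)\}_{j\le k}$. The usual plug-in estimator will do. This is the correction for auxiliary information mentioned in the Introduction. It requires no knowledge of $G$, $\Lambda_0$ or $K$.

\begin{theorem}\label{thm:info}
Assume (A)--(C), and let $S$ be known.
\begin{enumerate}[(i)]
\item The lower bounds of Property \ref{conv} hold with $\tilde I=I+D$.
\item Each $\check\beta$ is regular and asymptotically normal. Along nested grids whose union is dense in $\{t:K(t)>0\}$, its asymptotic covariance matrix converges to $(I+D)^{-1}$.
\item We have $u^\top Du=0$ if and only if $E(u^\top Z\mid\beta_0^\top Z)$ is constant. In particular, $D=0$ if and only if $\beta_0=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $b$ bounded with $Eb=0$. Replace $\beta_0$ by $\beta_0+\varepsilon u$ and $dG$ by $(1+\varepsilon b)dG$, and define the baseline $\Lambda_\varepsilon$ by
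\[
E\big[(1+\varepsilon b)\exp\{-re^{\varepsilon W}\Lambda_\varepsilon(t)\}\big]=S(t).
\]
For small $\varepsilon$, the solution is smooth and increasing, and $\Lambda_\varepsilon(t)\le2\theta t$. Implicit differentiation gives $\partial_\varepsilon\Lambda_\varepsilon(t)=O(1+t)$ uniformly in $\varepsilon$. At $\varepsilon=0$ this derivative is $A(t)=E_t(b/r)-tE_tW$. We have $A(0)=0$ and, by \eqref{tilt},
\begin{equation}\label{defc}
A'(t)=c(t)-E_tW,\qquad\text{where}\quad c(t)=\Cov_t(tW-b/r,\,r).
\end{equation}
Along the path $T$ keeps the density $f$, and the $G$-density of $Z$ given $T=t$ is proportional to $(1+\varepsilon b)re^{\varepsilon W}\exp\{-re^{\varepsilon W}\Lambda_\varepsilon(t)\}$. The score of $(T,Z)$ is thus $O(1+T)$ uniformly in $\varepsilon$, and the Fisher information is continuous by dominated convergence. So the path is differentiable in quadratic mean, and it remains so after censoring \citep[Lemmas 7.6 and 25.34]{vdv1998}. The score of the observed data is
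\[
\ell_{u,b}=b+\int(W+A')\,dM=b+\int(W-E_tW)\,dM+\int c\,dM .
\]
The last three terms are orthogonal, with variances $Eb^2$, $u^\top Iu$ and $N(tW-b/r)^2$. It remains to minimize over $b$.

(ii) By Property \ref{AG} and a Taylor expansion, $\{S(t)-\hat S(t)\}/f(t)$ has influence function $\gamma(t)^\top\zeta+\eta(t)$, where
\[
\gamma(t)=tE_tZ-\int_0^tE_sZ\,ds,\qquad \eta(t)=\int_0^t\frac{dM}{Kf}-\frac{e^{-rt}-S(t)}{f(t)} .
\]
The variables $\eta(t_j)$ are uncorrelated with $\zeta$. Their covariance matrix $\Sigma$ is nonsingular, since it dominates that of their martingale parts. Let $Q$ have rows $\gamma(t_j)^\top$. By the Woodbury identity, the asymptotic covariance matrix of $\check\beta$ is $(I_\tau+Q^\top\Sigma^{-1}Q)^{-1}$.

Consider the Hilbert space of variables $V=b+\int c\,dM$, where now $b\in L^2(G)$ is centred and $c\in L^2(Kf\,dt)$ is arbitrary. Here $EV^2=Eb^2+\int c^2Kf$ and $E\{V\eta(t)\}=\int_0^tc-E_t(b/r)$. By differentiation, $c$ is given by \eqref{defc} if and only if
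\begin{equation}\label{constraint}
E\{V\eta(t)\}=-u^\top\gamma(t)\qquad\text{whenever }K(t)>0 .
\end{equation}
Hence $u^\top Du$ is the least value of $EV^2$ under \eqref{constraint}. When \eqref{constraint} is imposed on the grid only, the least value is $u^\top Q^\top\Sigma^{-1}Qu$. These values increase with the grid and are at most $u^\top Du$. A weak limit point of the minimizers satisfies \eqref{constraint} on a dense set, and then everywhere by continuity. By weak lower semicontinuity of the norm, $Q^\top\Sigma^{-1}Q\to D$. Also $I_\tau\to I$.

Finally, $E(\zeta\ell_{u,b})=u$, and by \eqref{constraint} the variable $\gamma(t)^\top\zeta+\eta(t)$ is uncorrelated with $\ell_{u,b}$. Both influence functions are orthogonal to the scores of the censoring distribution. Regularity follows from Le Cam's third lemma.

(iii) If $u^\top Du=0$, the minimizer is $b=0$, and by \eqref{tilt} $E_tW$ is constant near $t=0$. Differentiating $E\{(W-E_0W)re^{-rt}\}=0$ repeatedly gives $E\{(W-E_0W)r^j\}=0$ for all $j\ge1$, so that $E(W\mid r)$ is constant. The converse follows by taking $b=0$. For the last assertion, take $u=\beta_0$.
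\end{proof}

\section{The largest relative efficiency}\label{sec:eff}

By Theorem \ref{thm:info}, the best factor by which knowledge of $S$ can divide the asymptotic variance of a linear combination $v^\top\hat\beta_{PL}$ is
\[
\rho=\max_{v\ne0}\frac{v^\top I^{-1}v}{v^\top(I+D)^{-1}v}=1+\max_{u\ne0}\frac{u^\top Du}{u^\top Iu}.
\]
Let $\Gamma(\theta,\pi)$ be the supremum of $\rho$ over $\mathcal P(\theta,\pi)$, and define
\[
\Phi(\theta,\pi)=\max_{x>0}\frac{x^2}{(1-e^{-x})(\pi+2e^x/\theta)},\qquad
\kappa=\max_{x>0}\frac{x^2}{2(e^x-1)}=0.3238\ldots
\]
Note that $\Phi(\theta,0)=\kappa\theta$.

\begin{theorem}\label{thm:main}
As $\theta\to\infty$, uniformly in $\pi\in[0,1]$,
\[
\Gamma(\theta,\pi)=\{1+O(1/\log\theta)\}\,\Phi(\theta,\pi).
\]
Two-sample problems suffice for the lower bound.
\end{theorem}

Lemma \ref{lem:Phi} in the Appendix evaluates $\Phi$ and gives the following consequence.

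\begin{corollary}\label{cor}
As $\theta\to\infty$, we have $\Gamma(\theta,0)\sim\kappa\theta$ and, for each fixed $\pi\in(0,1]$,
\[
\Gamma(\theta,\pi)=\pi^{-1}\{\log\theta-\log\log\theta+O(1)\}^2 .
\]
\end{corollary}

The second formula remains valid if censoring may depend on the covariates, provided that $C$ is independent of $T$ given $Z$ and $P(C\ge\tau_0\mid Z)\ge\pi$. Indeed, censoring cannot increase the variance of the scores $\ell_{u,b}$. The partial likelihood information is then $\int\min_vE\{(W-v)^2P(C\ge t\mid Z)re^{-rt}\}\,dt$, which is at least $\pi$ times its uncensored value. The gain is therefore at most $\Gamma(\theta,1)/\pi$, and the lower bound is inherited from the smaller class.

For the proofs we fix $u\neq0$ and put
\[
a(t)=E_tW,\qquad m_j(t)=E\big[\{W-a(t)\}^2r^{j+1}e^{-rt}\big],\qquad J=u^\top Iu=\int_0^\infty Km_0 .
\]
By \eqref{tilt}, $E\{(W-a)re^{-rt}\}=0$ and $E\{(W-a)r^2e^{-rt}\}=-a'f$. Differentiating $m_0$ and $m_1$ therefore gives
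\begin{equation}\label{ident}
m_0'=-m_1,\qquad 2a'^2f=m_2+m_1' .
\end{equation}
We also use the fact that $\int_0^\infty Kg=E\int_0^Cg$ for $g\ge0$. An inequality between integrals over $[0,\tau]$, valid for all finite $\tau$, thus carries over to integrals with weight $K$.

\subsection{A bound for every hazard ratio}

\begin{theorem}\label{thm:finite}
For all $\theta\ge1$ and $\pi\in[0,1]$,
\[
\Gamma(\theta,\pi)\le1+\min\{\kappa\theta,\ (\theta-1)^2/2\}.
\]
Moreover, $\Gamma(\theta,\pi)-1\sim(\theta-1)^2/2$ as $\theta\downarrow1$.
\end{theorem}

\begin{proof}
Taking $b=0$ in \eqref{defD} gives $u^\top Du\le\int Kt^2a'^2f$. Let $g=m_1-m_0$, so that $0\le g\le\theta m_0$. Since $(r-1)(\theta-r)\ge0$, we have $m_2\le(\theta+1)m_1-\theta m_0$, and \eqref{ident} gives $2a'^2f\le g'+\theta g$. We integrate by parts and use $t^2\le2\kappa(e^t-1)$:
\begin{align*}
2\int_0^\tau t^2a'^2f&\le\theta\Big\{\tau^2m_0(\tau)+\int_0^\tau t^2g\Big\}\\
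&\le2\kappa\theta\Big\{(e^\tau-1)m_0(\tau)+\int_0^\tau(e^t-1)g\Big\}=2\kappa\theta\int_0^\tau m_0 .
\end{align*}
The equality holds because $\{(e^t-1)m_0\}'=m_0-(e^t-1)g$. Hence $u^\top Du\le\kappa\theta J$.

Next, $a'^2f\le m_0\Var_t(r)\le m_0(\theta-1)^2/4$. The function $e^tK(t)m_0(t)$ is nonincreasing, so Chebyshev's association inequality for the standard exponential law gives $\int t^2Km_0\le2J$. This proves the second bound. Its sharpness as $\theta\downarrow1$ is shown in Section \ref{sec:two}.
\end{proof}

\subsection{The sharp upper bound}

To improve on the order $\theta$ we need a good choice of $b$. The choice $b=0$ is costly at times when a rare group of low-risk subjects abruptly comes to account for most failures. We attach to each subject an entry time, before which subjects of no higher risk make up a negligible share of the failures, and we let $b$ depend on this time.

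\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let $\theta$ be large, $L=\log\theta$ and $h(x)=2e^x/\theta$. The symbols $\lesssim$ and $O$ hide absolute constants. If $\pi\le\theta^{-2}$, then $\pi\le h/\theta$, so
\begin{equation}\label{smallpi}
\kappa\theta/(1+\theta^{-1})\le\Phi(\theta,\pi)\le\kappa\theta ,
\end{equation}
and Theorem \ref{thm:finite} gives the result. We now suppose that $\pi\ge\theta^{-2}$.

Adding a constant to $W$ changes neither $J$ nor \eqref{defD}, so we take $a(0)=0$. Since $m_0'\ge-\theta m_0$, we have $EW^2\le m_0(0)\le\theta\int m_0$. Also $a'^2f\le\theta^2m_0$ and $\int m_0\le\theta^2J$. This gives the crude bounds
\begin{equation}\label{crude}
EW^2\le\theta^3J,\qquad\int_0^\infty a'^2f\le\theta^4J .
\end{equation}

\emph{Step 1: entry times.} Let $\nu=H(r)$, where $H$ is the distribution function of $r$. Then $P(\nu\le v)\le v$ for all $v\ge0$, and $f(t)\ge\nu e^{-rt}$. Define two functions of $Z$, finite almost surely, by
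\[
s=\inf\{t\ge0:f(t)\le\theta^{10}\nu\},\qquad x=rs .
\]
By construction,
\begin{equation}\label{rare}
P(s>t)\le\theta^{-10}f(t)\le\theta^{-9},\qquad P_t(s>t)\le\theta P(s>t)/f(t)\le\theta^{-9}.
\end{equation}
On $\{T\le s\}$ we have $a(T)^2\le T\int_0^sa'^2$, and $E(T\mid Z)\le1$. Hence, by \eqref{crude} and \eqref{rare},
\[
E\{a(T)^2\ind(T\le s)\}\le\int_0^\infty a'(t)^2P(s>t)\,dt\le\theta^{-6}J .
\]
Now $J=E[K(T)\{W-a(T)\}^2]$ and $K$ is nonincreasing. The triangle inequality therefore gives
\begin{equation}\label{key}
E\{W^2K(s)(1-e^{-x})\}\le E\{W^2K(T)\ind(T\le s)\}\le(1+\theta^{-3})^2J .
\end{equation}

\emph{Step 2: the choice of $b$.} Put
\[
y=\frac{\pi x}{\pi+h(x)},\qquad b=yW-r\,\frac{E(yW)}{Er}.
\]
Then $Eb=0$ and $0\le y\le\min(x,\theta xe^{-x})\le L$. We have $Er^2\le\theta(Er)^2$, and $y$ vanishes outside the event $\{s>0\}$, whose probability is at most $\theta^{-9}$. By the Cauchy--Schwarz inequality, and since $K\ge\pi$,
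\begin{equation}\label{costb}
Eb^2\le(1+\theta^{-4})^2E(y^2W^2)\le(1+\theta^{-4})^2E\{W^2K(s)\,y^2/\pi\}.
\end{equation}
Constants do not contribute to $N$, so $N(tW-b/r)=N\{(t-y/r)W\}$.

\emph{Step 3: a decomposition.} Define a delayed time and its lag by
\[
\sigma(t)=\inf\{v\ge0:f(v)\le\theta^{20}f(t)\},\qquad\delta(t)=t-\sigma(t).
\]
The function $\sigma$ is continuous and vanishes on an initial interval, after which $\sigma'(t)=\mu(t)/\mu(\sigma(t))$. As $\mu=-(\log f)'$ is nonincreasing,
\begin{equation}\label{lag}
\delta(0)=0,\quad0\le\delta'\le1,\quad\mu(t)\delta(t)\le20L,\quad E_te^{r\delta(t)}=\frac{f(\sigma(t))}{f(t)}\le\theta^{20}.
\end{equation}
Let $\cA$ be the set of $(t,Z)$ such that $s\le t\le10L/r$. On $\cA$ we have $\theta^{20}f(t)\ge\theta^{10}\nu$, so that $\sigma(t)\le s\le t$. We write $(t-y/r)W=U_1+U_2+U_3+U_4$, where
\[
U_1=\delta W,\quad U_2=(\sigma-y/r)W\ind_{\cA^c},\quad U_3=(\sigma-s)W\ind_\cA,\quad U_4=\frac{x-y}{r}\,W\ind_\cA .
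\]
We show that $N(U_j)^2\lesssim LJ$ for $j=1,2,3$, and then bound $N(U_4)$ with the exact constant.

\emph{Step 4: the term $U_1$.} Here $N(U_1)^2=\int K\delta^2a'^2f$. Put $\xi=r\delta(t)$ and
\[
\omega(t)=E\big[\{W-a(t)\}^2re^{-rt}\,\xi^2\ind(\xi>30L)\big].
\]
Then $\delta^2m_2\le30L\,\delta m_1+\omega$ and, since $r\ge1$, $\delta^2m_1\le30L\,\delta m_0+\omega$. We use \eqref{ident}, integrate by parts, and drop the term $-2\int\delta\delta'm_1\le0$:
\begin{align*}
2\int_0^\tau\delta^2a'^2f&\le\int_0^\tau\delta^2m_2+\delta(\tau)^2m_1(\tau)\\
&\le30L\Big\{\int_0^\tau\delta m_1+\delta(\tau)m_0(\tau)\Big\}+\int_0^\infty\omega+\sup\omega .
\end{align*}
The expression in braces equals $\int_0^\tau\delta'm_0\le\int_0^\tau m_0$. By \eqref{lag}, $E_t\{\xi^2\ind(\xi>30L)\}\le(30L)^2\theta^{-10}$. Since $\xi\le rt$ and $a^2f\le E(W^2re^{-rt})$, we obtain
\[
\omega(t)\le2E\big[W^2re^{-rt}\{(rt)^2\ind(rt>30L)+(30L)^2\theta^{-10}\}\big].
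\]
Thus $\int\omega+\sup\omega\lesssim L^2\theta^{-9}EW^2\lesssim J$ by \eqref{crude}, and $N(U_1)^2\lesssim LJ$.

\emph{Step 5: the term $U_2$.} We have $|\sigma-y/r|\le t+L$ and $|r-\mu|\le\theta$. Outside $\cA$, either $s>t$ or $rt>10L$. By the Cauchy--Schwarz inequality and \eqref{rare},
\[
\Cov_t(U_2,r)^2\le2\theta^2(t+L)^2E_t\big[W^2\{\theta^{-9}+\ind(rt>10L)\}\big].
\]
We integrate against $f$, recalling that $T\le rT$ and that $rT$ is standard exponential given $Z$. This gives $N(U_2)^2\lesssim L^2\theta^{-7}EW^2\lesssim J$.

\emph{Step 6: the term $U_3$.} This term vanishes when $s=0$. Otherwise, on $\cA$, we have $0\le s-\sigma\le s$ and $s-\sigma\le\delta s/t$, whence $\mu(s-\sigma)^2\le20Ls^2/t$. Put $\chi(t)=E_te^{-rt/2}=f(3t/2)/f(t)$. Since $(r-\mu)^2\le r^2+\mu^2$ and $v^2e^{-v/2}\le3$ for $v\ge0$,
\[
\Cov_t(U_3,r)^2\le E_t(U_3^2e^{rt/2})\,E_t\{(r-\mu)^2e^{-rt/2}\}\le E_t(U_3^2e^{rt/2})\,(3t^{-2}+\mu^2\chi).
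\]
For every $v>0$,
\[
\int_v^{3v/2}\mu\chi\le f(3v/2)\int_v^{3v/2}(1/f)'\le1 .
\]
Summing over $v=(3/2)^js$, $j\ge0$, gives $\int_s^\infty t^{-1}\mu\chi\,dt\le3/s$. Consequently,
\begin{align*}
N(U_3)^2&\le E\Big\{W^2K(s)re^{-rs/2}s^2\int_s^\infty\Big(\frac3{t^2}+\frac{20L\mu\chi}{t}\Big)dt\;;\ s>0\Big\}\\
&\le(3+60L)\,E\{W^2K(s)xe^{-x/2}\}.
\end{align*}
As $xe^{-x/2}\le1-e^{-x}$, inequality \eqref{key} gives $N(U_3)^2\lesssim LJ$.

\emph{Step 7: the term $U_4$.} Let $w(t)=E_t(1/r)\in[1/\theta,1]$. By \eqref{tilt}, $w'=\mu w-1\ge0$, so $E_t\{(r-\mu)^2/r\}=\mu w'$. From $(r-1)(\theta-r)/r\ge0$ we get $\mu\le\theta+1-\theta w$. Hence
\[
\int_0^\infty\mu w'\,dt\le\int_{1/\theta}^1(\theta+1-\theta v)\,dv\le\frac\theta2 .
\]
By the Cauchy--Schwarz inequality, $\Cov_t(U_4,r)^2\le E_t(rU_4^2)\,\mu w'$. Since $U_4=0$ for $t<s$, we have, for every $t$,
\[
K(t)f(t)E_t(rU_4^2)=K(t)E(r^2U_4^2e^{-rt})\le E\{W^2K(s)(x-y)^2e^{-x}\}.
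\]
It follows that
\begin{equation}\label{cost4}
N(U_4)^2\le E\{W^2K(s)(x-y)^2/h(x)\}.
\end{equation}

\emph{Step 8: conclusion.} Let $0<\lambda<1$. By Steps 4 to 6,
\[
N(tW-b/r)^2\le(1+\lambda)N(U_4)^2+O(LJ/\lambda).
\]
With $h=h(x)$, our choice of $y$ gives
\[
\frac{y^2}\pi+(1+\lambda)\frac{(x-y)^2}h=\frac{x^2\{\pi+(1+\lambda)h\}}{(\pi+h)^2}
\le\frac{x^2}{\pi+(1-\lambda)h}\le(1-e^{-x})\,\Phi\Big(\frac\theta{1-\lambda},\pi\Big).
\]
Combining this with \eqref{costb}, \eqref{cost4} and \eqref{key}, we obtain
\[
\Gamma(\theta,\pi)\le\{1+O(\theta^{-3})\}\,\Phi\Big(\frac\theta{1-\lambda},\pi\Big)+O(L/\lambda).
\]
If $\pi\ge\theta^{-1/2}$, take $\lambda=1/2$. Lemma \ref{lem:Phi} shows that $\Phi(2\theta,\pi)=\{1+O(1/L)\}\Phi(\theta,\pi)$ and that $\Phi(\theta,\pi)\gtrsim L^2$. If $\pi<\theta^{-1/2}$, take $\lambda=1/L$. Then $\Phi\{\theta/(1-\lambda),\pi\}\le\Phi(\theta,\pi)/(1-\lambda)$, and the choice $x=1$ shows that $\Phi(\theta,\pi)\gtrsim\theta^{1/2}\gtrsim L^3$. In both cases, $\Gamma(\theta,\pi)\le\{1+O(1/L)\}\Phi(\theta,\pi)$.
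\end{proof}

\section{An illustration: the two-sample problem}\label{sec:two}

Let $W$ be the indicator of a group with $r=1$ and probability $q$. The other group has $r=\theta>1$ and probability $p=1-q$. Then
\begin{gather*}
a(t)=\frac1{1+(p\theta/q)e^{-(\theta-1)t}},\qquad a'=(\theta-1)a(1-a),\\
m_0=qe^{-t}(1-a),\qquad a'^2f=(\theta-1)qe^{-t}(1-a)a' .
\end{gather*}
Every centred $b$ satisfies $b/r=v\{W-q/(q+p\theta)\}$ for some real $v$. Then $Eb^2=\alpha v^2$, where $\alpha=pq\theta^2/(q+p\theta)^2\ge pq$. Writing $A_j=\int t^ja'^2Kf$, we find
\begin{equation}\label{twosample}
D=\min_v\Big\{\alpha v^2+\int_0^\infty(t-v)^2a'^2Kf\,dt\Big\}=A_2-\frac{A_1^2}{\alpha+A_0}.
\end{equation}

Consider first equal groups without censoring. Numerical evaluation of \eqref{twosample} gives $\rho\approx1.13$ for $\theta=2$ and $\rho\approx1.22$ for $\theta=3$, so the gain is appreciable in an ordinary design. As $\theta\downarrow1$, dominated convergence gives $A_j\sim j!\,(\theta-1)^2/16$ and $I\to1/4$, while $\alpha\to1/4$. Hence $\rho-1\sim(\theta-1)^2/2$, which completes the proof of Theorem \ref{thm:finite}.

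For large $\theta$, we make the low-risk group so rare that it takes over at a prescribed time $x$.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Suppose that $\pi>0$, and let $x$ attain the maximum in $\Phi(\theta,\pi)$. The logarithmic derivative of the maximand exceeds $1/x-1$, so $x\ge1$. Choose
\[
q/p=\theta e^{-(\theta-1)x},\qquad P(C=\infty)=\pi,\qquad P(C=0)=1-\pi .
\]
Then $K=\pi$ on $(0,\infty)$ and $a(t)=1/\{1+e^{-(\theta-1)(t-x)}\}$. Put $\epsilon=\theta^{-1/2}$, and note that $p=1-O(\epsilon)$. Since $1-a(t)\le e^{-(\theta-1)(t-x)}$,
\[
I=\pi q\int_0^\infty e^{-t}(1-a)\,dt\le\pi q\Big(1-e^{-x}+\frac1{\theta-1}\Big)=\{1+O(\epsilon)\}\,\pi q(1-e^{-x}).
\]
In \eqref{twosample} we keep only the interval $|t-x|\le\epsilon$. On it $|t-v|\ge(x-\epsilon-v)_+$ and $e^{-t}\ge e^{-x-\epsilon}$, and
\[
\int_{x-\epsilon}^{x+\epsilon}(1-a)a'=\tfrac12\tanh\{(\theta-1)\epsilon/2\}=\tfrac12-O(\epsilon).
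\]
With $h=2e^x/\theta$, it follows that
\[
D\ge\{1-O(\epsilon)\}\,q\min_v\Big\{v^2+\frac\pi h(x-\epsilon-v)_+^2\Big\}=\{1-O(\epsilon)\}\,\frac{\pi q(x-\epsilon)^2}{\pi+h}.
\]
Dividing by $I$ gives $\rho\ge\{1-O(\theta^{-1/2})\}\Phi(\theta,\pi)$, with an absolute constant. For $\pi=0$, use the example with $\pi=\theta^{-2}$, together with \eqref{smallpi}.
\end{proof}

The mechanism can be described informally. The known curve $S$ has a sharp bend where the high-risk group runs out, and its height there is close to $qe^{-x}$. The covariates provide an estimate of $q$, and hence of $x$. The relation $(\theta-1)x=\log(p\theta/q)$ then determines $\theta$. The partial likelihood has to locate the bend from the observed failures.

\section{Discussion}

Under proportional hazards with $\beta\ne0$, the marginal survival function carries information about $\beta$ that no time weighting of the partial likelihood score recovers. Theorems \ref{thm:main} and \ref{thm:finite} say how large this information can be. The upper bounds also apply when $S$ is only assumed to lie in a correctly specified parametric family, which is the case of main interest to \citet{duroux2016}, because the paths used in Theorem \ref{thm:info} leave $S$ unchanged. Our lower bounds require $S$ to be known.

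In the extreme case, marginal survival is worth far less than the baseline hazard. If $\Lambda_0$ is known up to a factor, the information from two equal uncensored groups is $1/4$, whereas $I\le\frac12\int\min(1,\theta e^{-\theta t})\,dt=(1+\log\theta)/(2\theta)$. The gain is then at least of order $\theta/\log\theta$. By Corollary \ref{cor}, no uncensored design gains more than about $\log^2\theta$ from $S$.

All our comparisons are between asymptotic variances, with the distribution fixed as $n\to\infty$. The extremal examples show that the bound cannot be lowered, but their low-risk group is too rare to appear in a sample of realistic size. For a given study, \eqref{defD} is the relevant quantity. We have not determined $\Gamma(\theta,\pi)$ exactly at intermediate values of $\theta$, nor treated time-dependent covariates.

\section*{Appendix}

\begin{lemma}\label{lem:Phi}
Let $\pi>0$ and $l=\log(\pi\theta)$. As $l\to\infty$,
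\[
\pi\,\Phi(\theta,\pi)=(l-\log l)^2+O(l),
\]
with an absolute constant in the error term.
\end{lemma}

\begin{proof}
Put $x_1=l-\log l$ and $x=x_1+v$. Then $\pi\Phi$ is the maximum of
\[
\frac{x^2}{(1-e^{-x})(1+2e^v/l)} .
\]
Taking $v=0$ gives $\pi\Phi\ge x_1^2-2l$. For $v\le0$, the maximand is at most $x_1^2/(1-e^{-x_1})$, because $x^2/(1-e^{-x})$ is increasing. For $v>0$ we use $2v+v^2\le\frac32e^v$. Once $l\ge1$ and $x_1^2\ge\frac34l^2$,
\[
x^2\le x_1^2+l(2v+v^2)\le x_1^2(1+2e^v/l),
\]
so the same bound holds. Finally, $x_1^2/(1-e^{-x_1})=x_1^2+o(1)$.
\end{proof}

\begin{thebibliography}{18}

\bibitem[Andersen and Gill(1982)]{andersen-gill1982}
Andersen, P.~K. and Gill, R.~D. (1982).
Cox's regression model for counting processes: a large sample study.
\emph{The Annals of Statistics}, 10, 1100--1120.

\bibitem[Begun et~al.(1983)]{begun1983}
Begun, J.~M., Hall, W.~J., Huang, W.-M. and Wellner, J.~A. (1983).
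Information and asymptotic efficiency in parametric-nonparametric models.
\emph{The Annals of Statistics}, 11, 432--452.

\bibitem[Bickel et~al.(1993)]{bickel1993}
Bickel, P.~J., Klaassen, C.~A.~J., Ritov, Y. and Wellner, J.~A. (1993).
\emph{Efficient and Adaptive Estimation for Semiparametric Models}.
Johns Hopkins University Press.

\bibitem[Bickel et~al.(1991)]{bickel1991}
Bickel, P.~J., Ritov, Y. and Wellner, J.~A. (1991).
Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions.
\emph{The Annals of Statistics}, 19, 1316--1346.

\bibitem[Cox(1972)]{cox1972}
Cox, D.~R. (1972).
Regression models and life-tables.
\emph{Journal of the Royal Statistical Society, Series B}, 34, 187--220.

\bibitem[Duroux et~al.(2016)]{duroux2016}
Duroux, R., Chauvel, C. and O'Quigley, J. (2016).
Conditional survival given covariates and marginal survival.
arXiv:1610.02508.

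\bibitem[Efron(1977)]{efron1977}
Efron, B. (1977).
The efficiency of Cox's likelihood function for censored data.
\emph{Journal of the American Statistical Association}, 72, 557--565.

\bibitem[Gao and Chan(2023)]{gao-chan2023}
Gao, F. and Chan, K.~C.~G. (2023).
Noniterative adjustment to regression estimators with population-based auxiliary information for semiparametric models.
\emph{Biometrics}, 79, 140--150.

\bibitem[Hu et~al.(2022)]{hu2022}
Hu, W., Wang, R., Li, W. and Miao, W. (2022).
Semiparametric efficient fusion of individual data and summary statistics.
arXiv:2210.00200.

\bibitem[Huang et~al.(2016)]{huang2016}
Huang, C.-Y., Qin, J. and Tsai, H.-T. (2016).
Efficient estimation of the Cox model with auxiliary subgroup survival information.
\emph{Journal of the American Statistical Association}, 111, 787--799.

\bibitem[Jullum and Hjort(2019)]{jullum-hjort2019}
Jullum, M. and Hjort, N.~L. (2019).
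What price semiparametric Cox regression?
\emph{Lifetime Data Analysis}, 25, 406--438.

\bibitem[Kalbfleisch(1974)]{kalbfleisch1974}
Kalbfleisch, J.~D. (1974).
Some efficiency calculations for survival distributions.
\emph{Biometrika}, 61, 31--38.

\bibitem[Klaassen and Wellner(1997)]{klaassen-wellner1997}
Klaassen, C.~A.~J. and Wellner, J.~A. (1997).
Efficient estimation in the bivariate normal copula model: normal margins are least favourable.
\emph{Bernoulli}, 3, 55--77.

\bibitem[Lin(1991)]{lin1991}
Lin, D.~Y. (1991).
Goodness-of-fit analysis for the Cox regression model based on a class of parameter estimators.
\emph{Journal of the American Statistical Association}, 86, 725--728.

\bibitem[Oakes(1977)]{oakes1977}
Oakes, D. (1977).
The asymptotic information in censored survival data.
\emph{Biometrika}, 64, 441--448.

\bibitem[van~der Vaart(1998)]{vdv1998}
van~der Vaart, A.~W. (1998).
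\emph{Asymptotic Statistics}.
Cambridge University Press.

\bibitem[Xu and O'Quigley(2000)]{xu-oquigley2000}
Xu, R. and O'Quigley, J. (2000).
Estimating average regression effect under non-proportional hazards.
\emph{Biostatistics}, 1, 423--439.

\end{thebibliography}

\end{document}
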